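\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\L}{\mathscr{L}}
\renewcommand{\phi}{\varphi}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Consistency of the $p$-Laplacian on $k$-NN graphs]{A short proof of consistency for the game-theoretic $p$-Laplacian on symmetric $k$-nearest neighbor graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
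Flores, Calder and Lerman identified the continuum limit of the game-theoretic $p$-Laplacian on symmetric $k$-nearest neighbor ($k$-NN) graphs, and showed that it depends on the data density even when $p=\infty$. We give a short proof of their consistency theorem, with the same error and probability bounds, using only Bernstein's inequality and calculus. We expand the weighted increments of a test function once, and add the increments along two opposite edges. Integrating the resulting identity gives the limit of the random walk Laplacian, and evaluating it at one point gives the limit of the $\infty$-Laplacian. The proof also shows that the limit is unchanged when the graph is symmetrized by any monotone homogeneous mean, which covers mutual and self-tuned $k$-NN graphs.
\end{abstract}

\maketitle

\section{Introduction}

Labels are expensive in many learning problems, while unlabeled data is cheap. Graph-based semi-supervised learning exploits this by joining similar data points $x,y$ with an edge of weight $w_{xy}$ and spreading the known labels along the edges. The classical method is harmonic extension \cite{ZGL}, which degenerates when labels are very scarce \cite{NSZ}. One remedy is to use a $p$-Laplacian with large $p$ \cite{EA}. The \emph{game-theoretic} $p$-Laplacian, studied for this purpose in \cite{Cgame}, is a linear combination of the random walk Laplacian and the $\infty$-Laplacian, that is, of
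\[
\frac{\sum_y w_{xy}(u(y)-u(x))}{\sum_y w_{xy}}
\qquad\text{and}\qquad
\max_y w_{xy}(u(y)-u(x))+\min_y w_{xy}(u(y)-u(x)).
\]

To profit from unlabeled data, a method should depend on the data density $\rho$ in the large sample limit. On $\eps$-ball graphs the $\infty$-Laplacian does not, unless the edges are reweighted \cite{EA,Clip}. The main theorem of Flores, Calder and Lerman on $k$-NN graphs \cite[Theorem 2.14]{FCL} shows that symmetric $k$-NN graphs behave differently. On these graphs, in dimension $d$, the limit of the $\infty$-Laplacian contains the drift $-\frac1d\nabla\log\rho\cdot\nabla u$. The theorem gives a rate of convergence for every $p$, simultaneously for all $C^3$ test functions.

The proof in \cite{FCL} treats the two operators by different methods. For the random walk Laplacian it imports a consistency theorem of Calder and Garc\'ia Trillos \cite[Theorem 3.6]{CGT}, and then deals with the degrees and with uniformity in $u$. For the $\infty$-Laplacian it straightens the skewed neighborhood of a vertex by a nonlinear change of variables, inverts that map asymptotically, and locates the maximizers of two nested problems, one on spheres and one in the radius. To our knowledge this is the only proof available for $p>2$. Other work on pointwise consistency for symmetric $k$-NN graphs, such as \cite{THJ,CGT,CW,CTW}, concerns $p=2$.

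\subsection{Main results and contributions}

\subsubsection{One identity for both Laplacians}
We prove the theorem of \cite{FCL} from first principles (Theorem \ref{thm:main}). Let $s$ be the typical $k$-NN radius at $x$ and write $y=x+sz$. We show that
\[
s^{-1}w_{xy}(u(y)-u(x))\approx F(z)=f(z)+sg(z),
\]
where $f$ is odd and $g$ is Lipschitz. The symmetrization contributes to $g$ a factor $\max\{0,v\cdot z\}$, where $v=-\frac1d\nabla\log\rho(x)$. This nonsmooth factor is the difficulty in the theorem. In the sum $F(z)+F(-z)$ it is replaced by the linear function $v\cdot z$, and both limits can be read off from that sum.

As a result we need neither the theorem of \cite{CGT}, nor the nonlinear change of variables, nor the two nested maximizations. The eight auxiliary statements used in \cite{FCL}, together with the imported theorem, are replaced by a form of Bernstein's inequality and three short lemmas. We do not revisit the abstract convergence framework of \cite[Section 2.5]{FCL}, which takes consistency as a hypothesis.

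\subsubsection{Other graph constructions}
The authors of \cite{FCL} expected their result to extend to other symmetrizations. Theorem \ref{thm:means} confirms this for every symmetric, monotone, homogeneous mean of the two $k$-NN radii, with the same limit in all cases. The proof also needs no regularity of the boundary, and it improves one of the error terms (Remark \ref{rem:fill}).

\section{Consistency on k-nearest neighbor graphs}

Several ingredients below come from earlier work, although we prove all that we use apart from Bernstein's inequality. Estimating $k$-NN radii by counting points is classical, and the first order expansion of the symmetrized radius appears in \cite{THJ,CGT} and \cite[Lemma 2.16]{FCL}. For $p=2$, Ting, Huang and Jordan \cite{THJ} showed that the even part of this first order term does not affect the limit. Taylor expansion of a smooth kernel in its bandwidth is also standard for $p=2$; see \cite{BH,CTW}. Obtaining uniformity in $u$ from finitely many test functions follows \cite{Cgame,FCL}. Finally, \eqref{eq:envelope} is the usual estimate for a Lipschitz perturbation of a maximum with quadratic growth \cite{BS}. Estimates of this kind are applied in \cite{Clip,FCL} to maxima over spheres. Our contribution is to reduce both operators to the identity \eqref{eq:reflection}, so that this estimate is needed only once and in the original coordinates.

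\subsection*{Notation}
\begin{itemize}
\item[$\alpha$:] Volume of the unit ball in $\R^d$. All balls $B(x,r)$ are closed.
\item[$\Omega_r$:] The set of $x\in\Omega$ with $\dist(x,\partial\Omega)>r$.
\item[$\delta_n$:] The fill distance $\sup_{x\in\Omega}\dist(x,\X_n)$ of the sample $\X_n$.
\item[$h$:] The length $(k/(n\alpha))^{1/d}$.
\item[$M_j$:] The norm $\|u\|_{C^j(B(x,\eps))}$.
\item[$C,c$:] Positive constants depending only on $d$, $\beta$, $\|\rho\|_{C^2}$ and the kernel $\eta$ (including $\theta$). The constants in $O(\cdot)$ are of the same kind.
\end{itemize}

\subsection{Graph construction}

Let $\Omega\subset\R^d$ be open. Let $\mu$ be a probability measure on $\Omega$ whose density satisfies $\|\rho\|_{C^2(\overline\Omega)}<\infty$ and $0<\beta\le\rho\le\beta^{-1}$. The vertex set $\X_n=\{X_1,\dots,X_n\}$ is an i.i.d.\ sample from $\mu$.

The kernel $\eta:[0,\infty)\to[0,\infty)$ is $C^2$, vanishes on $[1,\infty)$, and satisfies $\int_{\R^d}\eta(|z|)\,dz=1$. We set $\sigma_\eta=\int_{\R^d}z_1^2\,\eta(|z|)\,dz$, and assume that for some $r_0\in(0,1)$ and $\theta>0$
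\begin{equation}\label{eq:kernel}
r\eta(r)+\theta(r-r_0)^2\le r_0\eta(r_0)\qquad\text{for }0\le r\le1 .
\end{equation}
Taking $r=0$ shows that $\eta(r_0)>0$. All of these assumptions are made in \cite{FCL}.

For $2\le k\le n$, let $\eps_k(x)$ be the least $r$ such that $B(x,r)$ contains at least $k$ points of $\X_n$. (A vertex counts itself, so $k=1$ does not define a graph.) The symmetric $k$-NN graph has weights
\begin{equation}\label{eq:weights}
w_{xy}=\eta\left(\frac{|x-y|}{\eps_k(x,y)}\right),\qquad \eps_k(x,y)=\max\{\eps_k(x),\eps_k(y)\}.
\end{equation}
With the normalization of \cite{FCL}, the graph operators are
\begin{align*}
\L_{rw}u(x)&=\frac{2}{\sigma_\eta h^2}\,\frac{\sum_{y\in\X_n}w_{xy}(u(y)-u(x))}{\sum_{y\in\X_n}w_{xy}},\\
\L_\infty u(x)&=\frac{1}{r_0^2\eta(r_0)h^2}\Big(\max_{y\in\X_n}w_{xy}(u(y)-u(x))+\min_{y\in\X_n}w_{xy}(u(y)-u(x))\Big),
\end{align*}
and $\L_p=\frac1p\L_{rw}+(1-\frac2p)\L_\infty$.

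\subsection{The symmetric k-NN graph}

Write $\Delta_\infty u=|\nabla u|^{-2}\nabla u^T\nabla^2u\,\nabla u$. The continuum operator is
\begin{equation}\label{eq:limit}
\Delta_p^su=\tfrac1p\,\rho^{-1}\dv\big(\rho^{1-2/d}\nabla u\big)
+\big(1-\tfrac2p\big)\rho^{-2/d}\big(\Delta_\infty u-\tfrac1d\nabla\log\rho\cdot\nabla u\big).
\end{equation}

\begin{theorem}[Consistency]\label{thm:main}
There are constants $C_1,C_2,C_3,c_1,c_2>0$ with the following property. Let $2\le k\le c_1n$, $0<t\le1/4$ and $\eps=c_2(k/n)^{1/d}$. With probability at least $1-C_3n\exp(-C_2k(k/n)^{2/d}t^2)$, we have
\begin{equation}\label{eq:main}
|\L_pu(x)-\Delta_p^su(x)|\le C_1R,\qquad
R:=\frac{M_2^2}{|\nabla u(x)|}\,\eps+M_2\,\delta_n\eps^{-2}+M_3(t+\eps),
\end{equation}
for all $p\in[1,\infty]$, $u\in C^3(\overline\Omega)$ and $x\in\X_n\cap\Omega_\eps$ with $\nabla u(x)\ne0$.
\end{theorem}

\begin{proof}
Add the estimates of Lemmas \ref{lem:rw} and \ref{lem:inf} below, with the coefficients $\frac1p$ and $1-\frac2p$. Both coefficients lie in $[-1,1]$.
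\end{proof}

\begin{remark}
We have $R\le(1+|\nabla u(x)|^{-1}M_2^2+M_3)(\delta_n\eps^{-2}+t+\eps)$, which is the bound in \cite[Theorem 2.14]{FCL}. That bound is infinite when $\nabla u(x)=0$, so Theorem \ref{thm:main} contains the whole statement.

In \eqref{eq:limit} we have corrected a misprint. The factor $\rho^{-(1+2/d)}$ in the definition of $\Delta_p^s$ in \cite{FCL} should read $\rho^{-(1-2/d)}$. The operator \eqref{eq:limit} is the one given by Lemmas 2.18 and 2.21 of that paper, from which its theorem is deduced.
\end{remark}

We first fix the parameters. Choose $c_2$ so that $n\beta\alpha(\eps/4)^d=2k$. Then
\begin{equation}\label{eq:mass}
n\mu(B)\ge2k\quad\text{for every ball }B\subset\Omega\text{ of radius }\eps/4.
\end{equation}
We take $c_1\le1/2$ small, which makes $\eps$ as small as we need, and in particular $\eps\le1/4$. Set
\[
\tau=\eps(t+\eps),\qquad s(x)=h\rho(x)^{-1/d}.
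\]
Thus $\eps^2\le\tau\le\eps/2$, $\ n\alpha s(x)^d\rho(x)=k$, and $c\eps\le s(x)\le\eps/4$. Call an event \emph{likely} if it has probability at least $1-Cn\exp(-ck\tau^2)$. An intersection of $O(1)$ likely events is likely. Since $\tau\ge\eps t$, a likely event has the probability required in Theorem \ref{thm:main}.

The next proposition is our only probabilistic estimate.

\begin{proposition}\label{prop:bernstein}
Let $K=O(1)$, and let $\psi:\Omega\times\Omega\to[-K,K]$ be a deterministic Borel function with $n\int|\psi(x,y)|\,d\mu(y)\le Kk$ for every $x$. Then it is likely that
\[
\Big|\sum_{y\in\X_n}\psi(x,y)-n\int\psi(x,y)\,d\mu(y)\Big|\le k\tau\qquad\text{for all }x\in\X_n .
\]
\end{proposition}

\begin{proof}
Bernstein's inequality \cite[Section 2.8]{BLM} states that independent centered random variables with $|Y_j|\le H$ and total variance at most $V$ satisfy $\P(|\sum Y_j|>a)\le2\exp(-a^2/(2V+\frac23Ha))$ for $a>0$.

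We may assume $k\tau\ge4K$, since otherwise the probability bound is vacuous for small $c$. Condition on $X_i=x$ and set $Y_j=\psi(x,X_j)-\int\psi(x,\cdot)\,d\mu$. Then $|Y_i|\le2K\le k\tau/2$. Bernstein's inequality with $H=2K$ and $V=K^2k$ gives $|\sum_{j\ne i}Y_j|\le k\tau/2$, except with probability $2\exp(-ck\tau^2)$. Take a union bound over $i$.
\end{proof}

Given $x\in\Omega_\eps$, $y\in\Omega$ and $u\in C^3(\overline\Omega)$, we abbreviate
\[
s=s(x),\quad z=\frac{y-x}{s},\quad b=\nabla\log\rho(x),\quad v=\nabla\log s(x)=-\frac bd,\quad q=\nabla u(x),\quad A=\nabla^2u(x).
\]
Let $\kappa(z)=-|z|\eta'(|z|)$ and $\phi(z)=\max\{0,v\cdot z\}$, and define $F=f+sg$ on $\R^d$ by
\[
f(z)=\eta(|z|)\,q\cdot z,\qquad g(z)=\tfrac12\eta(|z|)\,z^TAz+\kappa(z)\phi(z)\,q\cdot z .
\]
The functions $f$ and $g$ vanish for $|z|\ge1$, have Lipschitz constants $O(M_2)$, and are linear in $(q,A)$. Since $\phi(z)-\phi(-z)=v\cdot z$, we obtain the key identity
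\begin{equation}\label{eq:reflection}
F(z)+F(-z)=sE(z),\qquad E(z):=\eta(|z|)\,z^TAz+\kappa(z)(v\cdot z)(q\cdot z).
\end{equation}
We now show that $F$ describes the weighted increments of $u$.

\begin{lemma}\label{lem:expansion}
It is likely that for all $x\in\X_n\cap\Omega_\eps$, $y\in\X_n$ and $u\in C^3(\overline\Omega)$
\begin{align}
w_{xy}&=\eta(|z|)+s\kappa(z)\phi(z)+O(\tau),\label{eq:w}\\
s^{-1}w_{xy}(u(y)-u(x))&=F(z)+O(M_3\tau),\label{eq:increment}
\end{align}
and that both error terms vanish when $|x-y|>\eps/2$.
\end{lemma}

\begin{proof}
For $y\in\Omega$, let $r_\pm(y)$ be the least radii with $n\mu(B(y,r_\pm(y)))=(1\pm2\tau)k$. Apply Proposition \ref{prop:bernstein} to the indicator functions of these balls. It is likely that for every $y\in\X_n$ the smaller ball contains fewer than $k$ sample points and the larger contains more than $k$. On this event
\[
r_-(y)\le\eps_k(y)\le r_+(y)\qquad\text{for all }y\in\X_n.
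\]

Suppose $|x-y|>\eps/2$. Consider the ball of radius $\eps/4$ centered on the segment $[x,y]$ at distance $\eps/4$ from $x$. It lies in $\Omega\cap B(x,|x-y|)\cap B(y,|x-y|)$, so \eqref{eq:mass} gives $r_+(x),r_+(y)\le|x-y|$. Hence $w_{xy}=0$. Since $|z|>1$, the main terms on the right of \eqref{eq:w} and \eqref{eq:increment} vanish too.

Suppose $|x-y|\le\eps/2$, so that $|z|=O(1)$. Then $B(y,\eps/4)\subset\Omega$, and $r_\pm(y)\le\eps/4$ by \eqref{eq:mass}. The linear term in the Taylor expansion of $\rho$ at $y$ integrates to zero over balls centered at $y$. Therefore
\[
(1\pm2\tau)k=n\alpha\,r_\pm(y)^d\rho(y)\,(1+O(\eps^2)),
\]
which gives
\begin{equation}\label{eq:radius}
\log\eps_k(y)=\log s(y)+O(\tau)=\log s+s\,v\cdot z+O(\tau).
\end{equation}
This also holds for $y=x$, where $z=0$. Taking the larger of the two values, we find
\begin{equation}\label{eq:symradius}
\eps_k(x,y)=se^{\lambda},\qquad\lambda=s\phi(z)+O(\tau)=O(\eps).
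\end{equation}
Thus $w_{xy}=\eta(e^{-\lambda}|z|)=\eta(|z|)+\lambda\kappa(z)+O(\eps^2)$, which is \eqref{eq:w}. To obtain \eqref{eq:increment}, multiply by
\[
s^{-1}(u(y)-u(x))=q\cdot z+\tfrac s2z^TAz+O(M_3\eps^2).\qedhere
\]
\end{proof}

For the random walk Laplacian we integrate \eqref{eq:reflection}.

\begin{lemma}\label{lem:rw}
It is likely that for all $x\in\X_n\cap\Omega_\eps$ and $u\in C^3(\overline\Omega)$
\[
\L_{rw}u(x)=\rho(x)^{-1}\dv\big(\rho^{1-2/d}\nabla u\big)(x)+O(M_3(t+\eps)).
\]
\end{lemma}

\begin{proof}
Let $G_x(z)$ be either $\eta(|z|)$, or $F(z)$ with $(q,A)$ replaced by one of the standard basis vectors of $\R^d\times\R^{d\times d}$. Apply Proposition \ref{prop:bernstein} to the functions $\psi(x,y)=\one_{\Omega_\eps}(x)G_x(z)$. For $|z|\le1$ we have $\frac\alpha k\,ns^d\rho(x+sz)=1+s\,b\cdot z+O(\eps^2)$. So it is likely that for all $x\in\X_n\cap\Omega_\eps$
\begin{equation}\label{eq:sum}
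\frac\alpha k\sum_{y\in\X_n}G_x(z)=\int G_x(z)(1+s\,b\cdot z)\,dz+O(\tau).
\end{equation}
By linearity in $(q,A)$, \eqref{eq:sum} then holds with $G_x=F$ for every $u$, with error $O(M_2\tau)$. Taking $\psi=\one_{\{|x-y|\le\eps/2\}}$, it is also likely that each $B(x,\eps/2)$ contains $O(k)$ sample points, which controls the sum of the errors in Lemma \ref{lem:expansion}.

Summing \eqref{eq:w} now gives $\frac\alpha k\sum_yw_{xy}=1+O(\eps)$. Summing \eqref{eq:increment} and using \eqref{eq:reflection} gives
\[
\frac{\alpha}{ks}\sum_{y\in\X_n}w_{xy}(u(y)-u(x))
=\frac s2\int\big(E(z)+2f(z)\,b\cdot z\big)\,dz+O(M_3\tau).
\]
By scaling, $\int\eta(e^{-\lambda}|z|)\,zz^T\,dz=e^{(d+2)\lambda}\sigma_\eta I$. Differentiating at $\lambda=0$ yields $\int\kappa(z)\,zz^T\,dz=(d+2)\sigma_\eta I$. Hence
\[
\int\big(E(z)+2f(z)\,b\cdot z\big)\,dz
=\sigma_\eta\big(\operatorname{tr}A+(d+2)\,v\cdot q+2\,b\cdot q\big)
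=\sigma_\eta\big(\Delta u(x)+(1-\tfrac2d)\,b\cdot q\big).
\]
Divide by the degree and use $s^2/h^2=\rho(x)^{-2/d}$ to get
\[
\L_{rw}u(x)=\rho(x)^{-2/d}\big(\Delta u(x)+(1-\tfrac2d)\,b\cdot q\big)+O(M_3(t+\eps)).
\]
This is the claim, with the divergence expanded.
\end{proof}

For the $\infty$-Laplacian we evaluate \eqref{eq:reflection} at the maximum point of $f$.

\begin{lemma}\label{lem:inf}
On the event of Lemma \ref{lem:expansion}, for all $x\in\X_n\cap\Omega_\eps$ and $u\in C^3(\overline\Omega)$ with $\nabla u(x)\neq0$,
\[
\L_\infty u(x)=\rho(x)^{-2/d}\big(\Delta_\infty u(x)-\tfrac1d\nabla\log\rho(x)\cdot\nabla u(x)\big)+O(R).
\]
\end{lemma}

\begin{proof}
Set $\nu=q/|q|$, $z_0=r_0\nu$ and $m=r_0\eta(r_0)$. For $z=r\omega$ with $0\le r\le1$ and $|\omega|=1$, we have $f(z_0)-f(z)=|q|D$, where $D=m-r\eta(r)\,\omega\cdot\nu$. By \eqref{eq:kernel},
\[
\theta(r-r_0)^2\le m-r\eta(r)\le D,\qquad\text{and so}\qquad m(1-\omega\cdot\nu)=D-(m-r\eta(r))\,\omega\cdot\nu\le2D .
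\]
Therefore $|z-z_0|^2=(r-r_0)^2+2rr_0(1-\omega\cdot\nu)\le CD$. Since $g$ is Lipschitz,
\begin{equation}\label{eq:envelope}
F(z)-F(z_0)\le-c|q|\,|z-z_0|^2+CsM_2|z-z_0|\le\frac{Cs^2M_2^2}{|q|}.
\end{equation}
The final bound also holds for $|z|>1$, because there $F(z)=0=F(0)$.

In the other direction, some $y\in\X_n$ lies within $\delta_n$ of $x+sz_0\in\Omega$. For this $y$,
\begin{equation}\label{eq:lower}
F(z)\ge F(z_0)-CM_2\,\delta_n/s .
\end{equation}
Together, \eqref{eq:increment}, \eqref{eq:envelope} and \eqref{eq:lower} give
\[
\max_{y\in\X_n}w_{xy}(u(y)-u(x))=sF(z_0)+O(s^2R).
\]
Replacing $u$ by $-u$ changes the signs of $F$ and $z_0$, so the minimum is $sF(-z_0)+O(s^2R)$. By \eqref{eq:reflection}, the maximum and minimum add up to $s^2(E(z_0)+O(R))$.

Finally, $r_0$ is a critical point of $r\eta(r)$, so $\kappa(z_0)=\eta(r_0)$ and
\[
E(z_0)=r_0^2\eta(r_0)\big(\Delta_\infty u(x)+v\cdot q\big).
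\]
Dividing by $r_0^2\eta(r_0)h^2$ proves the lemma.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{remark}\label{rem:fill}
In \eqref{eq:main}, the factor $\delta_n\eps^{-2}$ may be replaced by $\delta_n^2\eps^{-3}$. This is smaller when $\delta_n<\eps$, and it matches the error known for $\eps$-ball graphs \cite{Clip,FCL}. Indeed, $f/|q|$ is bounded, is $C^2$ on $B(z_0,r_0/2)$, and has a maximum at $z_0$. Hence $f(z_0)-f(z)\le C|q|\,|z-z_0|^2$ for all $z$. In place of \eqref{eq:lower} we can then use
\[
F(z_0)-F(z)\le CM_2(\delta_n^2s^{-2}+\delta_n)\le CsM_2(\delta_n^2\eps^{-3}+\eps).
\]
\end{remark}

\subsection{Other symmetrizations}

Call $S:(0,\infty)^2\to(0,\infty)$ a \emph{mean} if it is nondecreasing in each variable and
\[
S(a,a')=S(a',a),\qquad S(\gamma a,\gamma a')=\gamma S(a,a')\ \text{ for }\gamma>0,\qquad S(1,1)=1 .
\]
The minimum gives the mutual $k$-NN graph, and the geometric mean gives the self-tuned graph. For $p=2$ these graphs are treated in \cite{THJ,CGT,CW}, and a general class of symmetrizations is treated in \cite{CTW}. The following result covers every $p$ and assumes no differentiability of $S$.

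\begin{theorem}[Independence of the symmetrization]\label{thm:means}
Let $S$ be a mean, and take $\eps_k(x,y)=S(\eps_k(x),\eps_k(y))$ in \eqref{eq:weights}. Then Theorem \ref{thm:main} holds with the same operator $\Delta_p^s$, and with constants independent of $S$.
\end{theorem}

\begin{proof}
Repeat the proof with $\phi(z)=s^{-1}\log S(1,e^{s\,v\cdot z})$. By monotonicity and homogeneity, $S\le\max$, and $(a,a')\mapsto\log S(e^a,e^{a'})$ is $1$-Lipschitz in the maximum norm. The first fact settles the case $|x-y|>\eps/2$ of Lemma \ref{lem:expansion}. The second shows that \eqref{eq:radius} implies \eqref{eq:symradius}, and that $\phi$ is $|v|$-Lipschitz. Also $\phi(0)=0$, and the relation $S(1,e^a)=e^aS(1,e^{-a})$ gives $\phi(z)-\phi(-z)=v\cdot z$. No other property of $\phi$ or of $\eps_k(x,y)$ was used.
\end{proof}

\section{Conclusions}

Consistency of the game-theoretic $p$-Laplacian on symmetric $k$-NN graphs follows from one expansion of the weighted increments and one identity for opposite edges. The argument also explains the drift found in \cite{FCL}. Symmetry of the weights forces $\phi(z)-\phi(-z)=\nabla\log s\cdot z$, and the two limits depend on $\phi$ only through this difference. The vector $\nabla\log s=-\frac1d\nabla\log\rho$ then enters the random walk Laplacian with coefficient $d+2$ and the $\infty$-Laplacian with coefficient $1$, whichever mean is used to build the graph.

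\end{document}
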